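# Average-case sensitivity of convex network optimization under constraint sparsification

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how far the optimizer of a network optimization problem moves when its constraints are perturbed or sparsified. The objective is a sum of convex functions of scalar variables, each restricted to a compact interval, and the variables are coupled by $m$ independent linear equalities. Worst-case sensitivity bounds involve a condition number that can be arbitrarily large. We show that this number disappears when the right-hand side is drawn uniformly from the set of feasible right-hand sides. With displacements measured relative to the agents' ranges, the local Lipschitz constant of each optimal decision has mean at most $m$, for every matrix and all costs. The constant $m$ is optimal. Outside a fraction $\eta$ of right-hand sides, a given agent's decision also satisfies a Lipschitz estimate against all other right-hand sides, with constant $(12m^2)^m/\eta$. For a sparsification fixed in advance, we bound the mean error of the optimizer for arbitrary convex costs. For strongly convex costs, we show that this error is at most linear in the size of the perturbation. This establishes, in the mean, a bound conjectured by Cherukuri and Cortés.**

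## I. Introduction

A direct way to simplify a global constraint in a network optimization problem is to set some of its coefficients to zero. Cherukuri and Cortés [1] propose this approach and study the resulting error in the optimizer. They give a square-root bound for strongly convex costs [1, Proposition 5.1] and a Lipschitz bound for Euclidean projections onto affine subspaces [1, Proposition 5.2]. They conjecture that the latter extends to strongly convex costs and inequality constraints.

The difficulty lies in the agents' limits. Once some agents saturate, the remaining ones may form an ill-conditioned subsystem, even if the full constraint matrix is well conditioned. Which agents saturate depends on the right-hand side of the constraints, which we call the demand. This motivates our question: can the costs and the matrix be chosen so that the optimizer is very sensitive for a large fraction of the feasible demands? For the class of problems in [1], with a given number of constraints, we show that they cannot.

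### Literature review

Classical Lipschitz estimates for linearly constrained problems rest on Hoffman's bound [2], [3]. Their constants are governed by the worst basis of the constraint matrix, as quantified by the circuit imbalance [4]. Similarly, proximity bounds for separable convex problems involve the largest subdeterminant [5], and quantitative bounds for nonlinear programs involve the smallest singular value of the active constraints [6]. Lipschitz dependence on the matrix itself can fail [7]. Probabilistic studies have bounded such condition numbers for Gaussian matrices [8] and have used random right-hand sides to bound simplex pivot counts [9]. In contrast, we keep the matrix and the costs arbitrary and bound the displacement of the optimizer.

Our proofs build on three known ideas. First, for a generic linear cost, the optimal bases tile the set of feasible demands. A uniform demand therefore selects a basis with probability proportional to its volume [10], [11]. This is the closest earlier work, and Lemma 4.1 uses a nonlinear counterpart of it. Second, a weighted least-squares solution is a convex combination of basic solutions [12]. Third, our packing lemma adapts the vertex-counting argument of Chazelle and Welzl [13].

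### Statement of contributions

We consider separable convex costs, box constraints, $m$ independent equality constraints, and a uniformly distributed feasible demand.

Our first contribution concerns changes in the demand. We show that the normalized local Lipschitz constant of each agent's decision has mean at most $m$, and that this is optimal (Theorem 4.2). We then control changes of all sizes and directions at once. The resulting tail bound has optimal order, with a constant that depends only on $m$ but grows like $m^{O(m)}$ (Theorem 4.3). Neither result depends on the number of agents, the matrix, or the costs.

Our second contribution concerns sparsification. For a perturbation fixed in advance, we bound the mean error of each agent for arbitrary convex costs (Theorem 5.2). For strongly convex costs, we obtain a mean Lipschitz bound in the perturbation (Theorem 5.4), although a pointwise bound with constants of the type used in [1] is false (Example 3.1). At the price of the larger constant, we also cover sparsifications chosen after the demand is known (Corollary 5.3).

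### Organization

Section II collects preliminaries and Section III states the problem. Section IV treats changes in the demand and Section V treats sparsification. Section VI gathers our conclusions. The appendix contains two auxiliary results.

## II. Preliminaries

This section introduces our notation and some basic facts on zonotopes and convex costs.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[u]_i$ or $u_i$ for the components of a vector. Throughout, $\mathcal X=\prod_{i=1}^n[\underline x_i,\overline x_i]$ is a box with widths $w_i=\overline x_i-\underline x_i>0$. The matrix $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$. For $B\subseteq\{1,\dots,n\}$, let $A_B$ be the submatrix with columns in $B$, and let $w_B=\prod_{j\in B}w_j$.

The set $B$ is a *basis* if $A_B$ is invertible. In that case, $R_B\in\mathbb R^{n\times m}$ denotes the matrix whose rows in $B$ form $A_B^{-1}$ and whose other rows vanish.

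### B. Zonotopes

The set $Z=A\mathcal X$ is a zonotope, with center $z_0$ and volume $V$. It defines a norm and a dual norm on $\mathbb R^m$,

$$\|u\|_Z=\min\Big\{\max_j \frac{|z_j|}{w_j}\;\Big|\;Az=u\Big\},\qquad \|y\|_*=\sum_{j=1}^n w_j|a_j^\top y|.$$

Thus, if the demand changes by $u$, some agent must move by at least a fraction $\|u\|_Z$ of its range, whatever the costs. The unit ball of $\|\cdot\|_Z$ is $Z-Z$, and $Z$ is the ball of radius $1/2$ around $z_0$.

Let $S_Z(u)$ be $\|u\|$ times the $(m-1)$-dimensional volume of the orthogonal projection of $Z$ along $u$. For $m=1$, this means $S_Z(u)=|u|$. The volume formula for zonotopes [14], applied to $Z$ and to its projection, gives

$$V=\sum_{|B|=m}w_B|\det A_B|,\qquad S_Z(u)=\sum_{|C|=m-1}w_C\,|\det[A_C,u]|.$$

We define the *weight* of agent $j$ as $\tau_j=w_jS_Z(a_j)/V$. Then

$$\sum_{j=1}^n\tau_j=m,\qquad \|u\|_Z\le \frac{S_Z(u)}V\le m\|u\|_Z. \tag{1}$$

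The identity holds because each basis is counted $m$ times. The first inequality holds because chords of $Z$ parallel to $u$ have length at most $\|u\|/\|u\|_Z$. The second follows from the identity, since $S_Z$ is a seminorm. In particular, $w_j\|a_j\|_Z\le\tau_j$.

### C. Responses

Let $f_i$ be convex and continuous on $[\underline x_i,\overline x_i]$. Its *response* $g_i(p)$ to a price $p\in\mathbb R$ is the minimizer of $f_i(x_i)-px_i$ over this interval. The response is nondecreasing, is unique for all but countably many $p$, and tends to the endpoints as $p\to\pm\infty$. If $f_i$ is $\mu$-strongly convex, then $g_i$ is $1/\mu$-Lipschitz.

We call a function *regular* if it maps $\mathbb R$ onto $(\underline x_i,\overline x_i)$ with a continuous positive derivative. A cost is regular if its response is. For $p\in\mathbb R^n$, we write $g(p)=(g_1(p_1),\dots,g_n(p_n))$.

## III. Problem statement

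Consider $n$ agents with convex continuous costs $f_i$, and the network optimization problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\quad Ax=b,\quad x\in\mathcal X. \tag{2}$$

It is feasible exactly when the demand $b$ belongs to $Z$. We denote by $x^*(b)$ its optimizer of least Euclidean norm. The perturbed problem is

$$\text{minimize}\quad \sum_{i=1}^n\tilde f_i(x_i)\qquad\text{subject to}\quad (A+A_p)x=b+b_p,\quad x\in\mathcal X, \tag{3}$$

where the $\tilde f_i$ are also convex and continuous. Sparsification is the case in which $\tilde f=f$ and $A_p$ cancels some entries of $A$.

We denote by $\tilde x(b)$ the optimizer of least norm of (3). If (3) is infeasible, $\tilde x(b)$ may be any point of $\mathcal X$, so our bounds charge such demands the largest possible error.

The next example, in the spirit of [7], shows what can happen at an individual demand.

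*Example 3.1: (Failure of the pointwise Lipschitz bound):* Let $\mathcal X=[1,2]^4$ and $f(x)=\|x-x_0\|^2$, with $x_0=(3,0,1,0)$. For $\epsilon\in(0,1)$, take $A=(1,1,\epsilon,\epsilon^2)$ and $b=3+\epsilon+\epsilon^2$. The projection of $x_0+A^\top\nu$ onto $\mathcal X$ is optimal whenever it is feasible. Taking $\nu=0$ gives $x^*=(2,1,1,1)$. After zeroing the last entry of $A$, taking $\nu=1$ gives $\tilde x=(2,1,1+\epsilon,1)$. Hence

$$\|\tilde x-x^*\|=\|A_p\|^{1/2}.$$

As $\epsilon\to0$, all quantities in the constants of [1, Proposition 5.2] stay bounded, and $b$ stays at distance one from the boundary of $Z$. •

Our objective is to show that such demands are exceptional. From now on, $\mathbb P$ and $\mathbb E$ refer to a demand $b$ **uniformly distributed on $Z$**. If $b$ instead has a density bounded by $K/V$, then all bounds on means and on failure probabilities hold with an extra factor $K$.

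## IV. Sensitivity to the demand

Here we study the map $b\mapsto x^*(b)$, first locally and then globally.

### A. Mean local Lipschitz constant

The basic idea is that the Jacobian of $x^*$ is a mixture of the matrices $R_B$. Integrated over all demands, the weight of $R_B$ is proportional to $|\det A_B|$. This cancels the denominator in Cramer's rule.

*Lemma 4.1: (Integral of the Jacobian):* Let $g_1,\dots,g_n$ be regular. Then $\Psi(\nu)=Ag(A^\top\nu)$ is a $C^1$ diffeomorphism from $\mathbb R^m$ onto $\operatorname{int}Z$. The Jacobian $J(b)$ of $b\mapsto g(A^\top\Psi^{-1}(b))$ is a convex combination of the matrices $R_B$. Moreover, for all $i$ and all $u\in\mathbb R^m$,

$$\int_Z\big|[J(b)u]_i\big|\,db\le w_iS_Z(u). \tag{4}$$

*Proof:* The Jacobian of $\Psi$ is $ADA^\top\succ0$, where $D=\operatorname{diag}(g_j'(a_j^\top\nu))$. Hence $\Psi$ is an injective local diffeomorphism with values in $A(\operatorname{int}\mathcal X)=\operatorname{int}Z$. If $b=Az$ with $z\in\operatorname{int}\mathcal X$, then the function

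$$\nu\mapsto\sum_j\int_0^{a_j^\top\nu}(g_j(p)-z_j)\,dp$$

is coercive, and its minimizer solves $\Psi(\nu)=b$. This proves the first claim, and gives $J=DA^\top(ADA^\top)^{-1}$.

Let $e_i$ be the $i$-th coordinate vector and $D_B=\prod_{j\in B}D_{jj}$. We expand $\det\big((A+s\,ue_i^\top)DA^\top\big)$ once by the matrix determinant lemma and once by the Cauchy–Binet formula:

$$\det(ADA^\top)\big(1+s[Ju]_i\big)=\sum_{B\text{ basis}}(\det A_B)^2D_B\big(1+s[R_Bu]_i\big).$$

Comparing coefficients in $s$ yields the representation of [12],

$$J=\sum_B\lambda_BR_B,\qquad\lambda_B=\frac{(\det A_B)^2D_B}{\det(ADA^\top)},\qquad\sum_B\lambda_B=1.$$

The changes of variables $b=\Psi(\nu)$ and $p=A_B^\top\nu$ give

$$\int_Z\lambda_B\,db=\int_{\mathbb R^m}(\det A_B)^2D_B\,d\nu=|\det A_B|\prod_{j\in B}\int_{\mathbb R}g_j'(p_j)\,dp_j=w_B|\det A_B|.$$

By Cramer's rule, $|\det A_B|\,|[R_Bu]_i|=|\det[A_{B\setminus\{i\}},u]|$ if $i\in B$. Otherwise, $[R_Bu]_i=0$. Summing over the bases that contain $i$ gives (4). ■

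For regular costs, $g(A^\top\nu)$ is the unique minimizer of $f(x)-\nu^\top Ax$ over $\mathcal X$. It therefore equals $x^*(\Psi(\nu))$, and $J$ is the Jacobian of $x^*$.

*Theorem 4.2: (Mean local Lipschitz constant):* For any problem (2), the map $x^*$ is Lipschitz on $Z$. For each agent $i$, the quantity

$$L_i(b)=\max_{\|u\|_Z\le1}\frac{|\nabla x_i^*(b)^\top u|}{w_i},$$

which is defined almost everywhere, satisfies

$$\mathbb E\,L_i\le m.$$

For every $m$, this constant is the best possible.

*Proof:* Suppose first that the costs are regular. By Lemma 4.1, $x^*$ is Lipschitz on $\operatorname{int}Z$ with constant $\max_B\|R_B\|$. If $b$ is on the boundary, the limit of $x^*$ along the segment from $z_0$ to $b$ is feasible for $b$. It is also optimal, because the optimal value is convex in the demand. By uniqueness it equals $x^*(b)$, so the Lipschitz bound holds on $Z$.

Since $w_iL_i=\|\nabla x_i^*\|_*=\sum_jw_j|[Ja_j]_i|$, we obtain from (4) and (1) that

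$$\mathbb E\,L_i\le\sum_j\frac{w_jS_Z(a_j)}V=m.$$

For general costs, we use the two successive approximations of Lemma A.1. The approximating optimizers share the Lipschitz constant $\max_B\|R_B\|$. They therefore converge uniformly on $Z$, and their gradients converge weakly. The bound follows by weak lower semicontinuity.

To prove optimality, take $A=[I_m,\mathbf 1_m]$, $\mathcal X=[0,1]^m\times[0,\epsilon]$, and $f(x)=-x_{m+1}$. Then $V=1+m\epsilon$ and $x^*_{m+1}(b)=\min\{\epsilon,b_1,\dots,b_m\}$. Almost everywhere in $Z\setminus[\epsilon,1+\epsilon]^m$, a set of volume $m\epsilon$, we have $L_{m+1}=(1+\epsilon)/\epsilon$. Thus $\mathbb E\,L_{m+1}=m(1+\epsilon)/(1+m\epsilon)$, which tends to $m$ as $\epsilon\to0$. ■

### B. All changes in the demand at once

A small mean gradient does not prevent a function from having thin spikes near every point. To rule this out, we study

$$\Lambda_i(b)=\sup_{b'\in Z\setminus\{b\}}\frac{|x_i^*(b')-x_i^*(b)|}{w_i\,\|b'-b\|_Z}.$$

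The key fact is that, in terms of the multiplier $\nu$, the level sets of every agent's decision are hyperplanes.

*Theorem 4.3: (Lipschitz estimate against all demands):* Let $C_m=(12m^2)^m$. For any problem (2), any agent $i$, and any $T>0$,

$$\mathbb P(\Lambda_i>T)\le C_m/T.$$

*Proof:* If the optimizers of a sequence of problems converge pointwise, then $\Lambda_i$ of the limit is at most the lower limit of the $\Lambda_i$. By Lemma A.1 and Fatou's lemma, we may therefore assume that the costs are regular. We may also assume $a_i\ne0$, since otherwise $x_i^*$ is constant.

Let $\mathcal K$ be a compact subset of the open set $\{b\in\operatorname{int}Z\mid\Lambda_i(b)>T\}$. For each $b\in\mathcal K$, choose $b'\in\operatorname{int}Z$ such that

$$|x_i^*(b')-x_i^*(b)|>Tw_ir,\qquad r=\|b'-b\|_Z\le1.$$

The open $\|\cdot\|_Z$-balls with centers $b$ and radii $2r$ cover $\mathcal K$. By the Vitali covering lemma, there are finitely many disjoint ones, with data $(b_k,b_k',r_k)$, whose threefold dilations cover $\mathcal K$. Hence $\|b_k-b_l\|_Z\ge2(r_k+r_l)$ for $k\ne l$. Since the unit ball has volume $2^mV$,

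$$\mathbb P(\mathcal K)\le12^m\sum_kr_k^m. \tag{5}$$

Let $I_k$ be the open interval with endpoints $x_i^*(b_k)$ and $x_i^*(b_k')$. Fix $s\in(\underline x_i,\overline x_i)$. For each $k$ with $s\in I_k$, choose $y_k$ strictly between $b_k$ and $b_k'$ with $x_i^*(y_k)=s$. Then $\|y_k-y_l\|_Z>r_k+r_l$ for $k\neq l$. The multipliers $\nu_k=\Psi^{-1}(y_k)$ all lie in the $(m-1)$-dimensional affine space

$$H=\{\nu\mid a_i^\top\nu=g_i^{-1}(s)\}.$$

Now draw an agent $j$ with probability $\tau_j/m$, and then $\sigma$ uniformly in $(\underline x_j,\overline x_j)$. The random set $\{\nu\in H\mid a_j^\top\nu>g_j^{-1}(\sigma)\}$ contains $\nu_k$ exactly when $x_j^*(y_k)>\sigma$. It therefore separates $\nu_k$ from $\nu_l$ with probability

$$\sum_j\frac{\tau_j}{mw_j}|x_j^*(y_k)-x_j^*(y_l)|\ge\frac1m\sum_j\|a_j\|_Z\,|x_j^*(y_k)-x_j^*(y_l)|\ge\frac{\|y_k-y_l\|_Z}m>\frac{r_k+r_l}m.$$

Lemma A.2, applied in $H$ with radii $r_k/m$, gives

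$$\sum_{k:\,s\in I_k}r_k^{m-1}\le m^{m-1}(m-1)^{m-1}\le m^{2m}.$$

Each $I_k$ has length greater than $Tw_ir_k$. Integrating over $s$ thus gives $T\sum_kr_k^m\le m^{2m}$. By (5), $\mathbb P(\mathcal K)\le C_m/T$. Since $\mathcal K$ was arbitrary, the result follows. ■

The last example in the proof of Theorem 4.2 shows that the order $1/T$ cannot be improved. We end this section by examining the hypotheses.

*Example 4.4: (Role of the uniform distribution):* Take $3m$ agents $(p_k,q_k,r_k)\in[0,1]^3$, $k=1,\dots,m$. Writing $s_k=p_k-q_k+r_k$ and $s_0=0$, impose

$$p_k+q_k+r_k-2s_{k-1}=b_k.$$

The eigenvalues of $AA^\top$ lie in $[1,19]$. Choose a linear cost with rapidly decreasing coefficients, so that $(p_1,q_1,r_1,p_2,\dots)$ is maximized lexicographically.

For $b\in[1,2]\times[0,1]^{m-1}$, each triple is filled in order. Thus $s_k\in[0,1]$ is a piecewise linear function of $b_k+2s_{k-1}$ with slopes $\pm1$. At almost every such $b$, one of the last three agents has a derivative of modulus $2^{m-1}$ with respect to $b_1$.

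This cube of demands contains $z_0+\frac19(Z-z_0)$. Moreover, $\|e_1\|_Z\le1/2$, as one sees by moving the first triple by $(\frac14,\frac12,\frac14)$. So the mean of $L_i$ over a smaller concentric copy of $Z$ can be exponential in $m$. •

*Remark 4.5: (Role of separability):* Let $A=(1,1)$ and let $\phi$ be smooth. The cost $(x_1-\phi(x_1+x_2))^2+c(x_1+x_2)^2$ is convex on the box for large $c$. Its optimizer has $x_1^*(b)=\phi(b)$ whenever this choice is feasible. Since $\phi$ can oscillate arbitrarily fast, both theorems fail for non-separable costs. •

## V. Sensitivity to constraint sparsification

In this section we compare the optimizers of (2) and (3). We measure the perturbation of the constraints by

$$\theta=\max_{x\in\mathcal X}\|A_px-b_p\|_Z,$$

and we let $Z_\theta=\{b\mid\|b-z_0\|_Z<\frac12-\theta\}$. We first address feasibility.

*Lemma 5.1: (Feasibility of the perturbed problem):* Suppose $\theta<1/(2m)$, and let $\kappa=(1+2\theta)^{m-1}<3$. Then $\mathbb P(b\notin Z_\theta)\le2m\theta$. For $t\in[0,1]$, let $Z'$ be either of the zonotopes

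$$(A+tA_p)\mathcal X\qquad\text{or}\qquad(1-t)Z+t(A+A_p)\mathcal X.$$

Then $S_{Z'}\le\kappa S_Z$, and $b+tb_p\in\operatorname{int}Z'$ for all $b\in Z_\theta$. In particular, $A+tA_p$ has rank $m$.

*Proof:* We have $\mathbb P(Z_\theta)=(1-2\theta)^m\ge1-2m\theta$. Since $\|A_p(x-x')\|_Z\le2\theta$ for $x,x'\in\mathcal X$, both zonotopes satisfy $Z'-Z'\subseteq(1+2\theta)(Z-Z)$. By central symmetry, a translate of $Z'$ lies in $(1+2\theta)Z$. This gives $S_{Z'}\le\kappa S_Z$.

Given $y\ne0$, choose $x\in\mathcal X$ with $y^\top(Ax-z_0)=\|y\|_*/2$. For $b\in Z_\theta$,

$$y^\top\big((A+tA_p)x-b-tb_p\big)\ge\|y\|_*\big(\tfrac12-\theta-\|b-z_0\|_Z\big)>0.$$

Hence $b+tb_p$ is interior to the first zonotope. For the second, take a convex combination of the cases $t=0$ and $t=1$. ■

### A. General convex costs

Let $\mathcal P$ be the set of agents whose column in $A_p$ is nonzero. Let $\tilde g_j$ be the response of $\tilde f_j$, and define

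$$\delta_j=1\quad\text{for } j\in\mathcal P,\qquad\delta_j=\operatorname*{ess\,sup}_{p\in\mathbb R}\frac{|\tilde g_j(p)-g_j(p)|}{w_j}\quad\text{for } j\notin\mathcal P.$$

For a sparsification, $\delta_j$ is the indicator of $\mathcal P$.

*Theorem 5.2: (Mean error for convex costs):* Let $A_p$, $b_p$, and $\tilde f$ be fixed independently of $b$. Then, for every agent $i$,

$$\frac{\mathbb E\,|\tilde x_i-x_i^*|}{w_i}\le\delta_i+3\sum_{j=1}^n\tau_j\delta_j+5m\theta.$$

If the constraints are unchanged, the factor $3$ can be replaced by $1$.

*Proof:* The bound is trivial if $i\in\mathcal P$ or $\theta\ge1/(2m)$, so assume neither holds. Demands outside $Z_\theta$ contribute at most $2m\theta$. On $Z_\theta$, Lemma A.1 and dominated convergence allow us to assume that all costs are regular.

Let $\tilde A=A+A_p$ and $\tilde\Psi(\nu)=\tilde A\tilde g(\tilde A^\top\nu)$, and set $\Psi_t=(1-t)\Psi+t\tilde\Psi$. For $t\in(0,1)$, this is the map of Lemma 4.1 for the following enlarged network:

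- Each $j\notin\mathcal P$ keeps its column and its interval, and has response $(1-t)g_j+t\tilde g_j$.
- Each $j\in\mathcal P$ is replaced by two agents, with columns $a_j$ and $\tilde a_j$, responses $(1-t)g_j$ and $t\tilde g_j$, and correspondingly scaled intervals.

The zonotope of this network is $(1-t)Z+t\tilde A\mathcal X$. Let $J_t$ be its Jacobian from Lemma 4.1, evaluated at $b+tb_p$.

For $b\in Z_\theta$, Lemma 5.1 and the implicit function theorem show that $\nu(t)=\Psi_t^{-1}(b+tb_p)$ is $C^1$ on $[0,1]$. The function

$$\xi(t)=\big((1-t)g_i+t\tilde g_i\big)(a_i^\top\nu(t))$$

joins $x_i^*(b)$ to $\tilde x_i(b)$. Its derivative is

$$\dot\xi=(\tilde g_i-g_i)(a_i^\top\nu)+[J_tu]_i,\qquad u=b_p+\Psi(\nu)-\tilde\Psi(\nu).$$

With $z=g(A^\top\nu)$ and $\tilde z=\tilde g(\tilde A^\top\nu)$, we have

$$u=(b_p-A_p\tilde z)+A(z-\tilde z),\qquad|z_j-\tilde z_j|\le\delta_jw_j. \tag{6}$$

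Thus $u=\sum_jc_ja_j$ with $|c_j|\le(\theta+\delta_j)w_j$, and so

$$|\dot\xi|\le\delta_iw_i+\sum_j(\theta+\delta_j)w_j\,\big|[J_ta_j]_i\big|.$$

We integrate over $t$ and $b$. Using (4) and Lemma 5.1, we obtain

$$\frac1{Vw_i}\int_{Z_\theta}|\tilde x_i-x_i^*|\,db\le\delta_i+\kappa\sum_j(\theta+\delta_j)\tau_j.$$

The result follows from $\sum_j\tau_j=m$ and $\kappa<3$. If the constraints are unchanged, then $\theta=0$ and $\kappa=1$. ■

The theorem also gives a proximity bound. Replace each cost by its piecewise linear interpolant on $K$ equal subintervals. The minimizer of a convex function over a grid is adjacent to its minimizer over the interval, so $\delta_j\le1/K$. Therefore

$$\mathbb E\,|\tilde x_i-x_i^*|\le(m+1)\,w_i/K.$$

The worst-case bound in [5] has instead a factor of order $n\Delta$, where $A$ is integral and $\Delta$ is its largest subdeterminant in modulus.

The next result allows the perturbation to depend on the demand.

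*Corollary 5.3: (All sparsifications at once):* Fix an agent $i$ and $\eta\in(0,1/2)$. With probability at least $1-2\eta$, every perturbed problem (3) satisfies

$$\frac{|\tilde x_i-x_i^*|}{w_i}\le\delta_i+\frac{C_m}\eta\Big(\theta+\sum_{j=1}^n\tau_j\delta_j\Big).$$

*Proof:* By Theorem 4.3 and Lemma 5.1, with probability at least $1-2\eta$ we have $\Lambda_i(b)\le C_m/\eta$ and $b\in Z_{\eta/(2m)}$. Fix such a demand. The bound is trivial if $\theta>\eta/(2m)$, so we may assume $\theta\le\eta/(2m)$, which gives $b\in Z_\theta$. It suffices to find $b'\in Z$ with

$$\|b'-b\|_Z\le\theta+\sum_j\tau_j\delta_j,\qquad|\tilde x_i(b)-x_i^*(b')|\le\delta_iw_i.$$

For regular costs, take $\nu=\tilde\Psi^{-1}(b+b_p)$ and $b'=\Psi(\nu)$. Then $b'-b$ is the vector $u$ in (6), with $z=x^*(b')$ and $\tilde z=\tilde x(b)$. Both inequalities follow from (6) and $w_j\|a_j\|_Z\le\tau_j$.

For general costs, apply Lemma A.1 and pass to a convergent subsequence of the points $b'$. The inequalities persist because the approximating maps converge uniformly to $x^*$, as shown in the proof of Theorem 4.2. ■

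### B. Strongly convex costs

Theorem 5.2 charges the full weight $\tau_j$ for each modified column, however small the modification. Strong convexity removes this charge. Let $a_j^p$ denote the columns of $A_p$, and set

$$\rho=\Big(n\sum_{j=1}^n\|a_j^p\|_Z^2\Big)^{1/2},\qquad\Phi=\max_{\mathcal X}f-\min_{\mathcal X}f.$$

*Theorem 5.4: (Mean Lipschitz bound between optimizers):* Suppose that $\tilde f=f$, that each $f_i$ is $\mu$-strongly convex, and that $A_p$ and $b_p$ are fixed independently of $b$. Then

$$\mathbb E\,\|\tilde x-x^*\|_1\le m\Big(5\theta\sum_{i=1}^nw_i+\frac{6\rho\,\Phi}\mu\Big).$$

*Proof:* As before, we may assume that $\theta<1/(2m)$ and, by Lemma A.1, that the responses are regular with $g_i'\le1/\mu$. Demands outside $Z_\theta$ contribute at most $2m\theta\sum_iw_i$.

Let $A_t=A+tA_p$. For $b\in Z_\theta$, the equations

$$x=g(A_t^\top\nu),\qquad A_tx=b+tb_p$$

define a $C^1$ path $(x(t),\nu(t))$ with $x(0)=x^*(b)$ and $x(1)=\tilde x(b)$. Differentiating and eliminating $\dot\nu$ gives

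$$\dot x=J_t(b_p-A_px)+(D-J_tA_tD)A_p^\top\nu. \tag{7}$$

Here $D$ is the diagonal Jacobian of $g$ at $A_t^\top\nu$, and $J_t=DA_t^\top(A_tDA_t^\top)^{-1}$ is the Jacobian of Lemma 4.1 for the matrix $A_t$.

The $i$-th component of the first term in (7) is at most $\theta\sum_jw_j|[J_ta_j]_i|$ in modulus. By (4) and Lemma 5.1,

$$\frac1V\int_{Z_\theta}\|J_t(b_p-A_px)\|_1\,db\le\kappa m\theta\sum_iw_i. \tag{8}$$

For the second term, note that $D-J_tA_tD=D^{1/2}\Pi D^{1/2}$ for an orthogonal projection $\Pi$. This matrix has norm at most $1/\mu$. Since $|\nu^\top a_j^p|\le\|\nu\|_*\|a_j^p\|_Z$,

$$\|(D-J_tA_tD)A_p^\top\nu\|_1\le\frac{\sqrt n}\mu\|A_p^\top\nu\|\le\frac\rho\mu\|\nu\|_*. \tag{9}$$

It remains to average the multiplier. Let $v_t(y)=\min\{f(x)\mid A_tx=y,\ x\in\mathcal X\}$. On the interior of $A_t\mathcal X$, the multiplier is a continuous selection of subgradients of this convex function. Hence $\nu=\nabla v_t(b+tb_p)$.

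On each chord of $A_t\mathcal X$, the function $v_t$ is convex and takes values in an interval of length $\Phi$. Its total variation along the chord is therefore at most $2\Phi$. Integrating over the chords parallel to each $a_j$ gives

$$\frac1V\int_{Z_\theta}\|\nu\|_*\,db\le\frac{2\Phi}V\sum_jw_jS_{A_t\mathcal X}(a_j)\le2\kappa m\Phi. \tag{10}$$

Integrating (7) over $t$ and using (8)–(10) with $\kappa<3$ completes the proof. ■

To compare with [1], let $\beta=\|A^\top(AA^\top)^{-1}\|$ be the constant in [1, Proposition 5.2], and let $w=\min_iw_i$. Then $\|u\|_Z\le\beta\|u\|/w$, so

$$\theta\le\frac\beta w\Big(\|A_p\|\max_{x\in\mathcal X}\|x\|+\|b_p\|\Big),\qquad\rho\le\frac{\beta\sqrt{mn}}w\|A_p\|.$$

Theorem 5.4 thus bounds the mean error by a linear function of $\|A_p\|$ and $\|b_p\|$, which is the form conjectured in [1]. The matrix $A$ enters only through $\beta$ and its dimensions.

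Strong convexity cannot be dropped. Take $A=(1,\epsilon)$, $\mathcal X=[0,1]^2$, and $f(x)=x_1+\epsilon x_2/2$. Zeroing the second entry of $A$ moves $x_2$ from $1$ to $0$ for all $b\in[\epsilon,1]$, although $\theta$ and $\rho$ are of order $\epsilon$.

*Example 5.5: (Error in terms of the zeroed entries):* Suppose that $w_i=1$, that $|x_i|\le R$ on $\mathcal X$, and that the entries of $A$ have modulus at most one. Suppose also that the constraints are non-sparse, in the sense that for some $\gamma>0$,

$$\|A^\top y\|_1\ge\gamma n\|y\|_\infty\qquad\text{for all }y.$$

For instance, $\gamma=1$ works for a $\pm1$ matrix with orthogonal rows. By duality, $\|u\|_Z\le\|u\|_1/(\gamma n)$, and (1) gives $\tau_j\le m^2/(\gamma n)$. Take $b_p=0$ and $\tilde f=f$.

If $N$ prescribed entries are zeroed, Theorem 5.2 shows that, for arbitrary convex costs, each agent with an unmodified column satisfies

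$$\mathbb E\,|\tilde x_i-x_i^*|\le\frac{m(3m+5R)}\gamma\cdot\frac Nn.$$

Suppose instead that the costs are $\mu$-strongly convex and that at most $s$ prescribed entries per column are zeroed, each of modulus at most $\epsilon$. Then Theorem 5.4 gives

$$\frac1n\,\mathbb E\,\|\tilde x-x^*\|_1\le\frac{ms\epsilon}\gamma\Big(5R+\frac{6\Phi}{n\mu}\Big).$$

Here $\Phi/n$ is the average range of the individual costs, so this bound does not grow with the network size. •

## VI. Conclusions

We have shown that, for separable convex costs with box constraints and a uniformly distributed feasible demand, the condition number in worst-case sensitivity bounds can be replaced by a function of the number of constraints alone. For the mean local Lipschitz constant, the optimal such function is $m$. This yields mean error bounds for constraint sparsification, which are Lipschitz in the perturbation when the costs are strongly convex. We do not know whether the constant $C_m$ in Theorem 4.3 can be made polynomial in $m$. Another open direction is to use these bounds to select, in a distributed way, the entries to be zeroed.

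## References

[1] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[3] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM Journal on Control and Optimization*, vol. 25, pp. 583–595, 1987.

[4] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

[5] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, vol. 37, pp. 843–862, 1990.

[6] I. Subotić, A. Hauswirth, and F. Dörfler, "Quantitative sensitivity bounds for nonlinear programming and time-varying optimization," arXiv:2006.10693, 2020.

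[7] S. M. Robinson, "Generalized equations and their solutions, part II: Applications to nonlinear programming," *Mathematical Programming Study*, vol. 19, pp. 200–221, 1982.

[8] M. J. Todd, L. Tunçel, and Y. Ye, "Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems," *Mathematical Programming*, vol. 90, pp. 59–69, 2001.

[9] E. Bach, A. E. Black, S. Huiberts, and S. Kafer, "Beyond smoothed analysis: Analyzing the simplex method by the book," arXiv:2510.21613, 2025.

[10] M. Dyer and A. Frieze, "Random walks, totally unimodular matrices, and a randomised dual simplex algorithm," *Mathematical Programming*, vol. 64, pp. 1–16, 1994.

[11] G. Gautier, R. Bardenet, and M. Valko, "Zonotope hit-and-run for efficient sampling from projection DPPs," in *Int. Conf. on Machine Learning*, 2017.

[12] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications*, vol. 139, pp. 165–170, 1990.

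[13] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete & Computational Geometry*, vol. 4, pp. 467–489, 1989.

[14] G. C. Shephard, "Combinatorial properties of associated zonotopes," *Canadian Journal of Mathematics*, vol. 26, pp. 302–321, 1974.

## Appendix

The first result reduces general costs to regular ones in two successive steps.

*Lemma A.1:* The following hold for every feasible problem of the form (2) or (3).

(i) If $\epsilon x_i^2/2$ is added to each cost, the optimizer converges, as $\epsilon\to0$, to the optimizer of least norm.

(ii) Strictly convex costs are uniform limits of regular costs, whose optimizers converge to the original one. The approximation preserves Lipschitz bounds on the responses.

Neither step, when applied to both $f$ and $\tilde f$, increases the numbers $\delta_j$.

*Proof:* (i) The regularized optimizer has norm at most that of the optimizer of least norm, and its limit points are optimal. This proves convergence.

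Let $x$ and $\tilde x$ be the responses to a price $p$ of the two regularized costs of an agent $j\notin\mathcal P$, and suppose $x>\tilde x$. Then $x$ is a response of $f_j$ to $p-\epsilon x$, and $\tilde x$ is a response of $\tilde f_j$ to the larger price $p-\epsilon\tilde x$. For almost every $q$ between these prices,

$$x\le g_j(q)\le\tilde g_j(q)+\delta_jw_j\le\tilde x+\delta_jw_j.$$

The case $x<\tilde x$ is symmetric.

(ii) The conjugate $\varphi_j(p)=\max_{x\in[\underline x_j,\overline x_j]}(px-f_j(x))$ is convex and Lipschitz, with derivative $g_j$. Its convolutions with centered Gaussian densities of vanishing variance are convex and converge uniformly to it.

Conjugation does not increase uniform distances. Hence the conjugates of these convolutions are convex continuous costs on the same interval, and they converge uniformly to $f_j$. Their responses are the Gaussian convolutions of $g_j$, which are regular. Convolution increases neither Lipschitz constants nor uniform distances. Finally, the optimizers converge because the costs converge uniformly on a compact set and the limiting optimizer is unique. ■

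The second result is the packing bound used in Theorem 4.3. We use the convention $0^0=1$.

*Lemma A.2:* Let $\nu_1,\dots,\nu_N\in\mathbb R^d$ and $r_1,\dots,r_N\in(0,1]$. Consider a random set $\{\nu\mid c^\top\nu>p\}$, where $c=0$ is allowed. Suppose that, for all $k\ne l$, it contains exactly one of $\nu_k$ and $\nu_l$ with probability greater than $r_k+r_l$. Then

$$\sum_{k=1}^Nr_k^d\le d^d.$$

*Proof:* If $d=0$, then $N\le1$. Assume $d\ge1$. The hypothesis depends only on the intersection of the random set with $\{\nu_1,\dots,\nu_N\}$. Each intersection that occurs is realized by a nonempty open set of pairs $(c,p)$. We may therefore assume that $(c,p)$ has a density.

Let $\operatorname{dist}(y,y')$ be the probability that the random hyperplane $\{c^\top\nu=p\}$ separates $y$ from $y'$. This is a pseudometric. The hyperplane meets any fixed line, almost surely, at a single point $Y$. The distribution function $F$ of $Y$ along the line is continuous, so $F(Y)$ is uniform on $[0,1]$. For $y$ on the line, $\operatorname{dist}(y,Y)=|F(y)-F(Y)|$. Hence

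$$\Pr\big(\operatorname{dist}(y,Y)\le s\big)\ge s\qquad\text{for }s\in[0,1]. \tag{A.1}$$

Draw independent copies $h_1,\dots,h_d$ of the hyperplane. Almost surely, $h_1\cap\dots\cap h_q$ has dimension $d-q$ for each $q$. Let $Y^*$ be their common point.

Fix $k$ and set $y_0=\nu_k$. For $q=1,\dots,d$, take a line through $y_{q-1}$ inside $h_1\cap\dots\cap h_{q-1}$, chosen as a measurable function of $h_1,\dots,h_{q-1}$. Let $y_q$ be its intersection with $h_q$. Then $y_d=Y^*$. Applying (A.1) conditionally at each step, with $s=r_k/d$, gives

$$\Pr\big(\operatorname{dist}(\nu_k,Y^*)\le r_k\big)\ge(r_k/d)^d.$$

Since $\operatorname{dist}(\nu_k,\nu_l)>r_k+r_l$, these events are disjoint for distinct $k$. Their probabilities sum to at most one, which proves the claim. ■
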